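\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\F}{\mathbb F}
\newcommand{\sH}{\mathsf H}
\newcommand{\sI}{\mathsf I}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\head}[1]{\par\medskip\textit{#1:}\ }

\begin{document}
\title{A Dynkin-Diagram Classification of Finite-Field Random Coding for Cognitive Radio Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inner bounds for cognitive radio channels have been enlarged by adding codebooks and by tracking more dependencies among them. With three or more users, one can gain further by letting several codebooks share a random linear code. We determine when this process ends. The networks are discrete and memoryless, with $K$ receivers, $J\le K$ primary transmitters, and one transmitter that knows all messages. The codes are single-letter random codes whose codewords are determined, to first order in the exponent, by random parity checks over finite fields. Any number of auxiliary variables and any decoder are allowed. The \emph{order} of a code is the largest number of linearly independent words that share one random matrix. The least order that attains all rates of this class on every channel is $1$ for $K\le2$, is $2$ for $K=3$ and $J\le1$, and is $3$ for $K=3$ and $J=2$, the three-user cognitive interference channel. In all other cases no finite order suffices. For the three-user cognitive channel, one scheme is best in the class. It has $18$ ordinary checks and $11$ algebraic checks per prime.
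\end{abstract}

\section{Introduction}
In a cognitive interference channel (CIC), one transmitter knows the messages of the others in advance. Devroye, Mitran, and Tarokh \cite{DMT} gave the first inner bound for two users. Monemizadeh \cite{Mon} enlarged it by restoring dependencies among codewords that its analysis had left out. Rini, Tuninetti, and Devroye \cite{RTD} unified the two-user schemes of several authors. With three users, algebraic dependencies also matter. If two codebooks are cosets of one linear code, a receiver can decode their sum \cite{KM}, and Padakandla and Pradhan \cite{PP} showed that this beats the known unstructured schemes. One can then let three, four or more codebooks share a code, and decode ever more combinations. Is there a point at which the scheme is complete?

We answer this for the single-letter, finite-field random codes defined in Section II. We first find the exact rates of every such code. We then show that, for the three-user CIC with one fully cognitive transmitter, no matrix ever needs to serve more than three words, and that three are sometimes needed. Finally, we show that no bound exists with four receivers, or with three users and no cognition. The networks with a finite bound are exactly those whose graph of receivers and primary transmitters is a Dynkin diagram. These are statements about a class of codes, and we do not claim that the class achieves capacity (compare \cite{HLL}).

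The closest earlier results give exact regions for particular ensembles: superposition codes \cite{BEK}, and Marton codes and certain two-sender coset codes \cite{SLK}. Decoding conditions indexed by subspaces appear in \cite{Lim}. Our description of codes by checks, and the method of Lemma 2, follow \cite{MM,YAG}. Subspace decompositions have been used for linear computation problems \cite{YJ,Sun}. Our three-pair example is modeled on the invariant subspaces of interference alignment \cite{CJ,WGJ}. Here the channel is arbitrary in the upper bounds, and the lower bounds hold against arbitrary nonlinear auxiliary variables.

\section{Preliminaries}
A $(K,J)$ \emph{network}, $0\le J\le K$, is a memoryless channel $p(y_1,\dots,y_K|x_0,\dots,x_J)$ with finite alphabets. Receiver $RXk$ wants message $k$. The primary transmitter $TXi$, $1\le i\le J$, knows only message $i$. The cognitive transmitter $TX0$ knows all messages. Thus $(2,1)$ is the channel of \cite{DMT}, $(3,2)$ is the three-user CIC, and $(K,0)$ is the broadcast channel. The case $(K,K)$ contains the ordinary interference channel. Logarithms are to base $2$.

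For variables on a finite probability space, $A\preceq B$ means that $A$ is a function of $B$. We identify variables that are functions of each other, so there are only finitely many. We write $A\vee B$ or $(A,B)$ for the pair, and $A\wedge B$ for the finest common function of $A$ and $B$. A sequence is \emph{typical} if its type is within $o(1)$ of the given distribution and uses no letter of probability zero.

A \emph{design} consists of a random letter $\omega$ on a finite set, together with:
\begin{itemize}
\item[(i)] independent message letters $W=(W_1,\dots,W_K)$ and inputs $X_0,\dots,X_J$, all functions of $\omega$;
\item[(ii)] finitely many \emph{checks}. Check $t$ has a finite field $F_t$, a rate $\rho_t>0$, and a nonzero $F_t$-vector space $E_t$ of functions of $\omega$ with values in $F_t^{a_t}$. These functions are its \emph{words}.
\end{itemize}
The \emph{order} of check $t$ is $\dim E_t$. The order of the design is the largest order of a check. Let $Y=(Y_1,\dots,Y_K)$ be the channel outputs. For $A\preceq(\omega,Y)$, put
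\begin{equation}\label{defs}
\begin{aligned}
E_t(A)&=\{f\in E_t:f\preceq A\}, & d(A)&=\sum_t\rho_t\dim E_t(A),\\
g(A)&=H(A)-d(A), & h(A)&=\min_{A\preceq C\preceq(\omega,Y)}g(C).
\end{aligned}
\end{equation}
Since $E_t(A\wedge B)=E_t(A)\cap E_t(B)$, we have
\begin{equation}\label{sub}
g(A)+g(B)-g(A\vee B)-g(A\wedge B)
=I(A;B|A\wedge B)+\sum_t\rho_t\dim\frac{E_t(A\vee B)}{E_t(A)+E_t(B)}\ \ge0 .
\end{equation}
An \emph{ensemble} for the design is a sequence of random codes of the following form.

\head{Codebook generation} For each $t$, draw a uniform matrix $G_t$ over $F_t$ with $na_t$ columns and $m_t=n(\rho_t+o(1))/\log|F_t|$ rows. Draw also a uniform linear map $s_t:E_t\to F_t^{m_t}$, the dither. All draws are independent. A typical sequence $\omega^n$ is \emph{admissible} if
\begin{equation}\label{adm}
G_tf(\omega^n)=s_t(f)\quad\text{for all $t$ and all }f\in E_t,
\end{equation}
where $f$ acts letter by letter. The code $\cC$ consists of these draws and any further randomness independent of the messages.

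\head{Encoding} Message $k$ is an i.i.d. sequence $W_k^n$. Each transmitter sends an arbitrary function of $\cC$ and the messages that it knows. With probability tending to one, the messages and inputs must be those of an admissible sequence. We fix one such sequence as a function of $\cC$ and the messages, and call it $\omega^n$ (it is arbitrary if there is none). We also require
\begin{equation}\label{tight}
g(\omega)=H(W).
\end{equation}
That is, the expected number of admissible sequences has the same exponent as the number of typical message tuples.

\head{Decoding} The rate of user $k$ is $R_k=\lim\frac1nI(W_k^n;Y_k^n|\cC)$. The limit exists by Lemma 1 below. It equals $H(W_k)$ whenever some decoder is reliable, and it is always achievable with independent point-to-point outer codes.

\medskip
Let $\cR_r$ be the closure of the set of non-negative tuples dominated by the rates of an ensemble of order at most $r$. Let $\cR_\infty$ be the closure of $\bigcup_r\cR_r$. No bound is placed on alphabets, on fields, or on the number of checks.

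\head{Remark 1} Checks of order one play the role of independent codebooks and bins \cite{MM,YAG}. A check of order $r$ puts $r$ words into cosets of the same linear code. Condition \eqref{tight} treats random tie-breaking as a check: keeping one of $2^{n\rho}$ candidates at random corresponds to an order-one check of rate $\rho$. Some such condition is needed, since otherwise the encoder could hide an arbitrary code in its choice among admissible sequences. Codes over rings such as $\mathbb Z_4$ are outside this class.

\medskip
A \emph{representation} of a directed graph assigns a finite-dimensional vector space to each vertex and a linear map to each edge. It is a direct sum of indecomposable ones. We use one outside result.

\head{Theorem 1 \cite{Gab,BGP}} Over any field, and for any orientation of a Dynkin diagram of type $A$, $D$ or $E$, the dimension vector is a bijection from the isomorphism classes of indecomposable representations to the positive roots. The diagram $A_m$ has $m(m+1)/2$ positive roots, and $E_6$ has $36$.

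\section{Main Results}
We first explain $g$ using the code of \cite{DMT}, in the notation of \cite{Mon}. For $j\in\{1p,1c,2c,2p\}$, let $A_j$ consist of $Q$, $U_j$, and an independent letter of entropy $R_j+R_j'>0$ that represents the message and bin indices. Here $R'_{1p}=R'_{1c}=0$. Time sharing corresponds to an order-one check on $Q$ of rate $H(Q)$, and codebook $j$ to one on $A_j$ of rate $H(U_j|Q)$. For a nonempty set $S$ of codebooks, these checks give
\[
g(A_S)=\sum_{j\in S}(R_j+R_j')-\Big[\sum_{j\in S}H(U_j|Q)-H(U_S|Q)\Big].
\]
The bracket produces the terms restored in \cite{Mon}. For example, $g(A_{1p},A_{1c},A_{2c},Y_1)\le g(A_{1c},Y_1)$ is inequality (3.7) there. We shall see that $g$ accounts exactly for all dependencies, including algebraic ones. Sharing a matrix then helps only through the subspaces of $E_t$ held by the primary transmitters and the receivers. This reduces the question to classifying configurations of subspaces.

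\head{Theorem 2} Let $r^*(K,J)$ be the least $r\ge1$ such that $\cR_r=\cR_\infty$ for every $(K,J)$ network, or $\infty$ if there is none. Then
\[
r^*(K,J)=\begin{cases}
1,&K\le2,\\
2,&K=3,\ J\le1,\\
3,&K=3,\ J=2,\\
\infty,&K=J=3\ \text{ or }\ K\ge4 .
\end{cases}
\]

\head{Remark 2} Join each receiver to a central vertex, and each primary transmitter to its own receiver. The first three cases give a path, $D_4$ or $D_5$, and $E_6$. In the last case the graph is not a Dynkin diagram.

\medskip
Call a design \emph{feasible} if
\begin{itemize}
\item[(F1)] $d(A)\le H(A|W)$ for all $A\preceq\omega$, with equality for $A=\omega$;
\item[(F2)] for each $1\le i\le J$ there is $V_i$ with $(W_i,X_i)\preceq V_i\preceq\omega$ and $g(V_i)=H(W_i)$.
\end{itemize}
Here $V_i$ is what $TXi$ computes. What $RXk$ can recover with its message will be a variable $D_k\succeq(W_k,Y_k)$, with $D_i\succeq V_i$ for $i\le J$. In a $(3,2)$ network, a check with word space $E$ then has two flags $\Phi_i=(E(V_i),E(D_i))$, $i=1,2$, and a subspace $E(D_3)$. We single out $29$ \emph{types}, written in a basis $f_1,f_2,\dots$ of $E$:
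\begin{itemize}
\item[(i)] Order one, $18$ types: each $\Phi_i$ is $(0,0)$, $(0,E)$ or $(E,E)$, and $E(D_3)$ is $0$ or $E$.
\item[(ii)] Order two, $9$ types: each $\Phi_i$ is $(0,\langle f_i\rangle)$, $(\langle f_i\rangle,\langle f_i\rangle)$ or $(\langle f_i\rangle,E)$, and $E(D_3)=\langle f_1+f_2\rangle$.
\item[(iii)] Order three, $2$ types: $\Phi_i=(\langle f_i\rangle,\langle f_i,f_3\rangle)$, and $E(D_3)$ is $\langle f_1+f_2+f_3\rangle$ or $\langle f_1-f_3,f_2-f_3\rangle$.
\end{itemize}

\head{Theorem 3} For every $(3,2)$ network, $\cR_\infty$ is the closure of the set of non-negative triples with
\begin{equation}\label{rate}
R_k\le H(W_k)+h(Y_k)-h(W_k,Y_k),\qquad k=1,2,3,
\end{equation}
over the feasible designs that, for some $V_i,D_k$ as above, have only the following checks: at most one over $\F_2$ of each type in (i) and, for each prime $p$, at most one over $\F_p$ of each type in (ii) and (iii).

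\medskip
The lower bounds come from two channels. Fix $N\ge1$. Let $\cX=\F_3^N$, let $T$ be the $N\times N$ Jordan block with eigenvalue $1$, and put $c=\frac12\log|\cX|$. In each use, the channel draws a fair coin and an independent uniform function $\kappa:\cX\to\{0,1\}$. This pair, $\eta$, is shown to all receivers. For $z\in\cX$, let $\tilde z$ be $z$ or an erasure according to the coin. Below, $x_k\in\cX$, $b_k\in\{0,1\}$, and $o_k=b_k\oplus\kappa(z_k)$.
\begin{itemize}
\item \emph{Channel B} is a broadcast channel with input $(x_1,x_2,b_3,b_4)$. It has $Y_k=(\eta,\tilde x_k)$ for $k=1,2$, and $Y_k=(\eta,\tilde z_k,o_k)$ for $k=3,4$. Here $z_3=x_1-Tx_2$ and $z_4=x_1-x_2$. Its \emph{target} is $(c,c,1,1)$.
\item \emph{Channel I} has three users. User $k$ sends $(x_k,b_k)$ and receives $Y_k=(\eta,\tilde x_k,\tilde z_k,o_k)$. Here $z_1=x_2-x_3$, $z_2=x_1-x_3$ and $z_3=x_1-Tx_2$. Its target is $(c+1,c+1,c+1)$.
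\end{itemize}

\head{Theorem 4} The least $r$ for which the target lies in $\cR_r$ is
\begin{itemize}
\item[(a)] $2$, for Channel B with user $4$ removed;
\item[(b)] $3$, for Channel I when the transmitter of user $3$ is the cognitive one;
\item[(c)] $2N$, for Channel B;
\item[(d)] $3N$, for Channel I when all three transmitters are primary.
\end{itemize}

\head{Remark 3} Cases (b) and (d) have the same channel and the same rates. Without cognition, aligning the interference calls for a code invariant under $T$. With cognition, the words $x_1$, $Tx_2$ and $T(I+T)^{-1}(x_1+x_2-x_3)$ can share a matrix instead. They form the last type in (iii), whatever $N$ is.

\medskip
The proofs rest on two lemmas valid for all $(K,J)$.

\head{Lemma 1} For every ensemble and every $A\preceq(\omega,Y)$, we have $g(A)\ge0$ and $\frac1nH(A^n|\cC)\to h(A)$. Hence $R_k$ equals the right side of \eqref{rate}.

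\head{Proof} Put $\gamma=(\omega,Y)$. Let $\cG$ be the event that $\omega^n$ is admissible and carries the actual messages and inputs, and that $\gamma^n$ is typical. With a slowly vanishing tolerance, $\Pr(\cG)\to1$.

Let $C\succeq A$. On $\cG$, the sequence $C^n$ is typical and satisfies \eqref{adm} for all $f\in E_t(C)$. The expected number of such sequences is at most $2^{ng(C)+o(n)}$. Hence $g(C)\ge0$, and Jensen's inequality gives $H(A^n|\cC)\le ng(C)+o(n)$.

For the lower bound, define the \emph{overlap} of two $\gamma$-sequences as the finest variable $C$ on which they agree at every time. A word of $E_t$ agrees on them exactly when it lies in $E_t(C)$. The differences of the words therefore span a space of dimension $\dim E_t-\dim E_t(C)$. So the two $\omega$-parts are both admissible with probability at most $2^{-n(2d(\omega)-d(C))+o(n)}$. At most $2^{n(2H(\gamma)-H(C))+o(n)}$ typical pairs have overlap $C$.

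Given $\cC$, the probability that $\cG$ occurs with a particular value of $\gamma^n$ is at most $2^{-n(H(W)+H(Y|\omega))+o(n)}$. By \eqref{tight}, this is $2^{-n(H(\gamma)-d(\omega))+o(n)}$. Let $\pi(a)=\Pr(\cG,A^n=a|\cC)$. Multiplying these bounds gives
\[
\mathbb E\sum_a\pi(a)^2\le\sum_{C\succeq A}2^{-ng(C)+o(n)}=2^{-nh(A)+o(n)} .
\]
Conditioning on $\cG$ and using Jensen's inequality, we obtain
\[
H(A^n|\cC)\ge\Pr(\cG)\,\mathbb E[-\log\pi(A^n)\,|\,\cG]-1
\ge-\Pr(\cG)\log\frac{\mathbb E\sum_a\pi(a)^2}{\Pr(\cG)}-1\ge nh(A)-o(n).
\]
This proves Lemma 1.

\head{Lemma 2} A design has an ensemble if and only if it is feasible.

\head{Proof} Suppose it has an ensemble. Lemma 1 gives $h(W)=H(W)$, so $d(A)\le d(A,W)\le H(A|W)$. With \eqref{tight}, this is (F1). Lemma 1 also gives $h(W_i,X_i)=H(W_i)$. If $C$ attains this minimum, so does $V_i=C\wedge\omega$, which proves (F2).

Now suppose the design is feasible. By (F1), $g(A)\ge I(A;W)\ge0$ for $A\preceq\omega$. By \eqref{sub}, there is a largest $Q\preceq\omega$ with $g(Q)=0$. It is independent of $W$. Put $V_k=W_k$ for $k>J$, and join $Q$ to every $V_k$. By \eqref{sub}, we still have $g(V_k)=H(W_k)$.

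Apply \eqref{sub} to $(V_1,\dots,V_{k-1})$ and $V_k$, for $k=2,\dots,K$ in turn. Their join has $g\ge H(W_1,\dots,W_k)$. So this is an equality, their common part is $Q$, and the right side of \eqref{sub} vanishes. Writing $V=(V_1,\dots,V_K)$, we conclude that
\begin{equation}\label{indep}
V_1,\dots,V_K\text{ are independent given }Q,\qquad E_t(V)=\sum_kE_t(V_k).
\end{equation}
Also $E_t(W)=0$ and $E_t(W,Q)=E_t(Q)$ by (F1). Each $Z\in\{W,(W,Q),V\}$ has $g(Z)=H(W)$.

Fix $0<\delta<1$ and take $m_t=\lfloor n(1-\delta)\rho_t/\log|F_t|\rfloor$. Consider the experiment in which $\omega^n$ is i.i.d. and independent of $G=(G_t)$. Let $\sigma$ be the family of maps $f\mapsto G_tf(\omega^n)$, and let $\sigma_A$ be its restriction to the spaces $E_t(A)$. We claim that, given $(G,Z^n)$, the family $\sigma$ is asymptotically uniform, in expected total variation, over the $M$ linear extensions of $\sigma_Z$.

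Take two copies of $\omega^n$ that are independent given $Z^n$. Consider $M$ times the probability that both are typical and give the same $\sigma$, and split it by their overlap $C\succeq Z$. The terms with $d(C)=d(Z)$ sum to at most $1$. Every other term is at most
\[
2^{-n\left[H(C|Z)-(1-\delta)(d(C)-d(Z))\right]+o(n)},
\]
which tends to zero because $g(C)\ge H(W)=g(Z)$. The Cauchy--Schwarz inequality proves the claim.

So, up to vanishing total variation, $\sigma$ is uniform and independent of $(G,W^n)$, and it depends on $(G,Z^n)$ only through $\sigma_Z$. The encoders set $\sigma$ equal to the dithers and sample from the conditional laws of the experiment. They draw $Q^n$ given $(G,\sigma_Q)$, then each $V_k^n$ given $(G,Q^n,W_k^n,\sigma_{V_k})$, and then $\omega^n$ given $(G,V^n,\sigma)$. By the claim and \eqref{indep}, this reproduces the experiment up to vanishing total variation. Make the sampling seeds part of $\cC$. Then $X_i^n$ depends only on $\cC$ and $W_i^n$ for $1\le i\le J$, and encoding succeeds with probability tending to one. Letting $\delta\to0$ slowly proves Lemma 2.

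\head{Proof of Theorem 3} By the lemmas, every feasible design achieves \eqref{rate}. Conversely, take any ensemble. Let $V_i$ be as in (F2), and let $D_k$ attain $h(W_k,Y_k)$. Since $g(V_i\wedge D_i)\ge H(W_i)=g(V_i)$, inequality \eqref{sub} gives $g(V_i\vee D_i)\le g(D_i)$. We may therefore assume $V_i\preceq D_i$.

Suppose we change only the checks, and the new function $d'$ satisfies
\begin{equation}\label{mono}
d'\le d\ \text{ everywhere},\qquad d'=d\ \text{ at }\omega,\ V_i,\ D_k .
\end{equation}
The new design is feasible. It has $h'\ge h$ and $h'(W_k,Y_k)=h(W_k,Y_k)$, so no rate decreases. We make three such changes.

\head{Splitting} The five subspaces of a check, with their inclusions into one another and into $E$, form a representation of $E_6$. Its indecomposable summands have injective maps, so they are nonzero at the center. Deleting the center leaves $A_2$, $A_2$ and $A_1$. By Theorem 1, exactly $36-(3+3+1)=29$ indecomposables are nonzero at the center.

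The listed types have distinct dimension vectors. Each is indecomposable: an endomorphism preserves every $\langle f_j\rangle$, and preserving $E(D_3)$ then makes it scalar. So the list is complete. Thus $E=\bigoplus_\alpha E^\alpha$, compatibly with all five subspaces, where each $E^\alpha$ has a listed type. Give each summand its own matrix at the original rate. We have $\bigoplus_\alpha E^\alpha(A)\subseteq E(A)$ for all $A$, with equality at $\omega,V_i,D_k$. Hence \eqref{mono} holds.

\head{Changing fields} For a check over a field of characteristic $p$, replace $E$ by the $\F_p$-span of its basis $f_j$, reading the values as vectors over $\F_p$. Coefficient vectors independent over $\F_p$ stay independent over the larger field. The five subspaces have bases with coefficients $0,\pm1$. Hence \eqref{mono} holds. The word of an order-one check is nonconstant by (F1), and relabeling its values by binary vectors does not change $d$.

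\head{Merging} Replace two checks of the same type and field, with bases $f_j$ and $f_j'$, by one check with basis $(f_j,f_j')$ and the sum of the rates. A combination of these words is a function of $A$ exactly when both halves are. Hence \eqref{mono} holds again. This completes the proof of Theorem 3.

\medskip
The splitting step applies whenever $K\le3$ and $J\le2$, with the subspaces of absent terminals set to zero. If $J\le1$, then $E(V_2)=0$ excludes (iii). If $K\le2$, then $E(D_3)=0$ excludes (ii) and (iii). Therefore
\begin{equation}\label{upper}
r^*(3,2)\le3,\qquad r^*(3,J)\le2\ \ (J\le1),\qquad r^*(K,J)=1\ \ (K\le2).
\end{equation}

\head{Proof of Theorem 4} Put $\nu=2$ for Channel B and $\nu=3$ for Channel I.

\head{Achievability} Take the $x_i$ and $b_k$ uniform, and take letters $w_1,\dots,w_\nu$ of entropy $c$, all independent. Let $W_k$ consist of those of $w_k,b_k$ that exist. Put an order-one check of rate $c$ on each $(w_i,x_i)$. Add one check over $\F_3$, of rate $\frac12\log3$ and order $\nu N$, with
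\[
E=\Big\{\sum_{i\le\nu}P_i(T)x_i:\ P_i\in\F_3[\lambda],\ \deg P_i<N\Big\}.
\]
Given $A\preceq(\omega,Y)$, let $e=\dim E(A)$, and let $m$ count the indices $i$ with $(w_i,x_i)\preceq A$. Then $e\ge mN$ and $d(A)=\frac e2\log3+mc$. Some coordinate functional on $\cX$ has nonzero composition with every nonzero $P(T)$. So $A$ determines $e$ independent uniform ternary forms in the $x_i$. When the coin erases, $Y_k$ is independent of these forms. Hence
\[
H(A|W)\ge e\log3\ge d(A),\qquad H(A|Y_k)\ge\tfrac e2\log3+mc=d(A).
\]
The first chain is an equality at $\omega$, and $g(W_i,x_i)=H(W_i)$, so the design is feasible. The second gives $h(Y_k)=H(Y_k)$.

For Channel I, $H(Y_k)=H(\eta)+2c+1$ and
\[
h(W_k,Y_k)\le g(W_k,x_k,z_k,\eta)=H(W_k)+H(\eta)+c .
\]
So $R_k\ge c+1$. For Channel B, the same computation without $z_k,o_k$ gives $R_1,R_2\ge c$, and without $x_k$ it gives $R_3,R_4\ge1$. Thus the target lies in $\cR_{\nu N}$. In cases (a) and (b) it lies in $\cR_\nu$, by \eqref{upper}.

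\head{Converse} Take a sequence of ensembles of order at most $r$ whose rates are at least the target minus $o(1)$. From now on the limit in $n$ has been taken, and $o(1)$ refers to this sequence. The signs $\approx$ and $\lesssim$ mean equality and inequality up to an additive $o(1)$.

Put $\sH(A)=h(A,\eta)-H(\eta)=\lim\frac1nH(A^n|\eta^n,\cC)$. Define conditional entropy and mutual information $\sI$ from it as usual. They obey the Shannon inequalities, and $\sH(A)=h(A)$ for $A\preceq\omega$. Also $\sH(\tilde z)\le\min\{c,\sH(z)\}$.

\head{Lemma 3} Let $A,z,b\preceq\omega$, with $z$ in $\cX$ and $b$ binary, and let $o=b\oplus\kappa(z)$. Then $\sH(z|A)\le2\sH(\tilde z|A)$. Moreover, $\sH(o|A,\tilde z)\approx0$ implies $\sH(z|A)\lesssim c$.

\head{Proof} For a set $S$ of times, $H(z_S|A^n,\cC)\ge\sum_{\tau\in S}H(z_\tau|z^{\tau-1},A^n,\cC)$. Averaging over the unerased set gives the first claim.

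For the second, let $\Pi_\tau$ consist of $o^{\tau-1},A^n,\tilde z^n,\cC$, and all of $\eta^n$ except $\kappa_\tau$. Then $\kappa_\tau$ is independent of $(\Pi_\tau,b_\tau,z_\tau)$. Take two copies of $(b_\tau,z_\tau)$, independent given $\Pi_\tau$. If their $z$-values differ, their $o$-values differ with probability $\frac12$. Entropy is at least one minus collision probability. So $H(o_\tau|\Pi_\tau,\kappa_\tau)$ is at least half the least error probability in guessing $z_\tau$ from $\Pi_\tau$. Summing over $\tau$ and using Fano's inequality gives $\sH(z|o,A,\tilde z)\approx0$. Hence $\sH(z|A)\lesssim\sH(\tilde z)\le c$. This proves Lemma 3.

\head{Step 1, entropies forced by the target} Call $x\preceq\omega$ a \emph{point} if $h(x)\approx c$. Call a set of $j$ points \emph{free} if their joint $h$ is $\approx jc$. A \emph{line} is a set of three points, any two of which are free and have the third as a function.

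On Channel B, the rates $R_1,R_2$ and Lemma 3 give $\sH(\tilde x_i)\approx c$ and $\sH(x_i|W_i)\approx0$ for $i=1,2$. For $k\ge3$ it follows that $\sI(W_k;z_k)\approx0$, so $R_k\lesssim1-\sH(o_k|W_k,\tilde z_k)$. Lemma 3 gives $h(z_k)\lesssim c$. Since $\sI(x_1;x_2)\approx0$,
\begin{equation}\label{chain}
c\lesssim h(x_1)\approx\sH(z_k|x_2)\le h(z_k)\lesssim c,
\end{equation}
and likewise with $x_1,x_2$ exchanged. So $\{x_1,x_2,z_3\}$ is a line, and in case (c) so is $\{x_1,x_2,z_4\}$.

On Channel I, in both (b) and (d),
\[
R_k\le\sI(W_k;\tilde z_k)+\sH(\tilde x_k)+1-\sH(\tilde x_k,o_k|W_k,\tilde z_k).
\]
The first term is zero for $k=3$. Also $R_3\le\sH(\tilde x_3|W_1,W_2)+1$, so $\sH(\tilde x_3|W_1,W_2)\approx c$. For $k=1,2$, the first term is therefore at most $c-\sH(\tilde z_k|W_1,W_2)\approx0$. Lemma 3 now gives, for all $k$,
\begin{equation}\label{forced}
\sH(\tilde x_k)\approx c,\qquad \sH(z_k|W_k)\lesssim c,\qquad \sH(x_k|W_k,z_k)\approx0 .
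\end{equation}
Thus \eqref{chain} holds for $k=3$, and $\{x_1,x_2,z_3\}$ is a line.

In case (d), each $z_k$ has $\sI(W_k;z_k)=0$, so $h(z_k)\lesssim c$. As before, $\{x_2,x_3,z_1\}$ is a line, and $\{x_1,x_2,x_3\}$ is free. Put $z_4=x_1-x_2=z_2-z_1$. Submodularity (here, Ruzsa's triangle inequality) gives
\[
h(z_4)\le h(z_1,z_2)+h(x_1,x_2)-h(x_1,x_2,x_3)\lesssim c .
\]
So $\{x_1,x_2,z_4\}$ is a line too.

In case (b), put $v=x_1+x_2-x_3=x_1+z_1=x_2+z_2$. We have $\sH(v|W_i)\lesssim c\lesssim\sH(v|W_1,W_2)$ for $i=1,2$. Since the messages are independent,
\[
\sI(v;W_1,W_2)\le\sI(v;W_1|W_2)+\sI(v;W_2|W_1)\approx0 .
\]
Hence $v$ is a point and $\{x_1,x_2,v\}$ is free. By \eqref{forced}, $\sI(x_3;W_1,W_2|z_3)\lesssim\sI(W_3;W_1,W_2|z_3)=0$. Therefore $\sH(x_3|z_3)\approx\sH(v|W_1,W_2)\approx c$. Let $v'=x_3-z_3=(I+T)x_2-v$. Since $h(x_2,v,z_3)\approx3c$, we have $\sI(v';z_3)\approx0$, and so $h(v')\approx\sH(x_3|z_3)\approx c$. As $I+T$ is invertible, $\{x_2,v,v'\}$ is a line.

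In every case, $\sH(\tilde x_1)\approx c$, and $x_1$ belongs to a free set of $\nu$ points connected by lines.

\head{Step 2, the checks have the same geometry} Say that a property holds for \emph{almost all} checks if the exceptions have total rate $o(1)$. The exceptions contribute $o(1)$ to any value of $d$, since the order is at most $r$. We use the lines found in Step 1, the free pairs within them, and the free set of size $\nu$.

\head{Lemma 4} There are variables $Q$ and $C_x\succeq(x,Q)$, all functions of $\omega$, with $g(Q)\approx0$ and $g(C_x)\approx c$ for each of these points $x$, such that the spaces $\bar E_t(x)=E_t(C_x)/E_t(Q)$ have the following properties for almost all $t$.
\begin{itemize}
\item[(i)] The spaces of each free set are linearly independent.
\item[(ii)] On each line, each space lies in the sum of the other two.
\end{itemize}
Moreover, $I(C_x;C_y|Q)\approx0$ for each free pair.

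\head{Proof} A \emph{hull} of a free set of $j$ points is a variable that determines them and has $g\approx jc$. Hulls of the empty set are called \emph{null}. Let $A,B$ be hulls of disjoint sets whose union is free. Then $g(A)+g(B)\lesssim g(A\vee B)$. By \eqref{sub} and $g\ge0$, the variable $A\vee B$ is a hull of the union, $A\wedge B$ is null, $I(A;B|A\wedge B)\approx0$, and
\begin{equation}\label{add}
E_t(A\vee B)=E_t(A)+E_t(B)\quad\text{for almost all }t .
\end{equation}
If $C_x,C_y,C_z$ are hulls of the points of a line, then $C_z\wedge(C_x\vee C_y)$ determines $z$. By \eqref{sub} it has $g\lesssim c+2c-2c$, so it is again a hull of $z$.

Start with $Q$ constant and with $C_x\preceq\omega$ attaining $h(x)$. In a round of the first kind, form the null variable $C_x\wedge\bigvee_{y\in S\setminus\{x\}}C_y$ for each free set $S$ and each $x\in S$. Join all of these to $Q$, and then join $Q$ to every $C_x$. By \eqref{add}, for almost all $t$ the subspaces of $E_t$ evolve by the same rule, with sums and intersections. This evolution involves no other check. If $E_t(Q)$ does not grow in some round, these subspaces never change again. So (i) holds after $r$ rounds.

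In a round of the second kind, replace $C_z$ by $C_z\wedge(C_x\vee C_y)$, for each line and each of its points in turn. This preserves $Q\preceq C_z$ and (i). For almost all $t$ the subspaces again evolve on their own, and they only shrink. So (ii) holds after $r$ times as many rounds as there are points. The number of operations is bounded, so all errors remain $o(1)$.

Finally, for a free pair, $Z=C_x\wedge C_y$ is null, and $d(Z)\approx d(Q)$ by (i). Hence $H(Z|Q)\approx0$, and $I(C_x;C_y|Q)=H(Z|Q)+I(C_x;C_y|Z)\approx0$. This proves Lemma 4.

\medskip
From now on $t$ ranges over the non-exceptional checks. On a line, the three pairwise sums are direct and equal, so the three spaces have the same dimension. Hence all the $\bar E_t(x)$ have one dimension $\mu_t$, and
\begin{equation}\label{dim}
\nu\mu_t\le r .
\end{equation}
Let $\varphi_{1,t}$ be a column of $\mu_t$ words representing a basis of $\bar E_t(x_1)$, and let $\varphi_1=(\varphi_{1,t})_t$. For any $A\preceq\omega$,
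\begin{equation}\label{erase}
c\approx\sH(\tilde x_1)\le g(A,\tilde x_1,\eta)-H(\eta)\le g(A)+\tfrac12H(x_1|A).
\end{equation}
Use this first with $A=Q$. Then use it with $A=(Q,\varphi_1)\preceq C_{x_1}$, for which $d(A)\approx d(C_{x_1})$ and hence $g(A)\lesssim c-H(x_1|A)$. We obtain
\begin{equation}\label{seen}
H(x_1|Q)\approx\log|\cX|,\qquad H(x_1|Q,\varphi_1)\approx0 .
\end{equation}
If $r<\nu$, then $\varphi_1$ is empty by \eqref{dim}, and \eqref{seen} is contradictory. This proves (a) and (b).

\head{Step 3, an invariant subgroup} Consider (c) or (d), and suppose $r<\nu N$, so that $\mu_t<N$. By Lemma 4(ii) for the lines $\{x_1,x_2,z_4\}$ and $\{x_1,x_2,z_3\}$, we can write
\[
\varphi_{1,t}=\varphi_{2,t}+\varphi_{4,t}=\Lambda_t\varphi_{2,t}+\varphi_{3,t}.
\]
Here the entries of $\varphi_{2,t},\varphi_{4,t},\varphi_{3,t}$ lie in $E_t(C_{x_2}),E_t(C_{z_4}),E_t(C_{z_3})$ respectively, and $\Lambda_t$ is a $\mu_t\times\mu_t$ matrix over $F_t$. Indeed, Lemma 4(i) for $\{x_1,z_4\}$ shows that $\varphi_{2,t}$ represents a basis of $\bar E_t(x_2)$. The same property for $\{x_1,z_3\}$ shows that $\Lambda_t$ is invertible.

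Put $\xi_i=(x_i,(\varphi_{i,t})_t)$ for $i=1,2$. These are random elements of the finite abelian group $\cX\times\prod_tF_t^{\mu_t\times a_t}$, on which $\Theta=(T,(\Lambda_t)_t)$ is an automorphism. We have $\xi_1-\xi_2\preceq C_{z_4}$ and $\xi_1-\Theta\xi_2\preceq C_{z_3}$. By Lemma 4 and averaging, we can condition on one value of $Q$ so that \eqref{seen} still holds and each of the triples
\[
(\xi_1,\ \xi_2,\ \xi_1-\xi_2),\qquad(\xi_1,\ \Theta\xi_2,\ \xi_1-\Theta\xi_2)
\]
has pairwise mutual informations $o(1)$.

The next lemma is a weak form of a known inverse theorem in additive combinatorics (see \cite{GMT}). We include the short proof. Say that $u$ \emph{moves} $\xi$ by the total variation distance between the laws of $\xi+u$ and $\xi$. Let $\Sym(\xi)$ be the set of $u$ that move $\xi$ by at most $\frac12$.

\head{Lemma 5} Let $\xi,\xi',\xi-\xi'$ have pairwise mutual informations $o(1)$, in finite abelian groups of any size. Then eventually $\Sym(\xi)=\Sym(\xi')$ is a subgroup, its elements move $\xi$ by $o(1)$ uniformly, and $\xi$ lies in one of its cosets with probability $1-o(1)$.

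\head{Proof} By Pinsker's and Markov's inequalities, for most values $\alpha$ of $\xi$ the law of $\xi-\xi'$ given $\xi=\alpha$ is close both to the law of $\alpha-\xi'$ and to that of $\xi-\xi'$. So there are $\delta=o(1)$ and a set $S$ with $\Pr(\xi\in S)\ge1-\delta$ such that every element of $S-S$ moves $\xi'$ by at most $\delta$. If $u\in\Sym(\xi)$, then $\Pr(\xi+u\in S)\ge\frac12-\delta>\delta$, so $u\in S-S$. Thus $u$ moves $\xi'$ by at most $\delta$. The same holds with $\xi,\xi'$ exchanged, for a common $\delta$. Hence the two sets coincide, and their elements move $\xi$ by at most $\delta$. The triangle inequality gives closure under addition, and $S$ lies in one coset. This proves Lemma 5.

\medskip
Applying Lemma 5 to both triples, we find that
\[
\Gamma=\Sym(\xi_1)=\Sym(\xi_2)=\Sym(\Theta\xi_2)=\Theta\Gamma
\]
is a subgroup. It is therefore mapped into itself by every integer polynomial in $\Theta$. It projects onto $\cX$, since $x_1$ is nearly uniform and $\xi_1$ is concentrated on one coset.

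Let $F_t$ have characteristic $3$. The generalized $1$-eigenspace of $\Lambda_t$ has dimension at most $N-1$, and $\Lambda_t-I$ is invertible on an invariant complement. So $\Lambda_t$ is annihilated by $(\lambda-1)^{N-1}P_t(\lambda)$ for some integer polynomial $P_t$ with $P_t(1)\not\equiv0\pmod3$. Let $L$ be the product of the other characteristics that occur, and put
\[
P(\lambda)=L\,(\lambda-1)^{N-1}\prod_{t:\ \operatorname{char}F_t=3}P_t(\lambda).
\]
Then $P(\Theta)$ kills all the check coordinates. On $\cX$ it is an invertible matrix times $(T-I)^{N-1}\ne0$. Hence $\Gamma$ contains an element $(u,0)$ with $u\ne0$.

By \eqref{seen}, some function $\psi$ has $x_1=\psi(\varphi_1)$ with probability $1-o(1)$. Since $(u,0)$ moves $\xi_1$ by $o(1)$, also $x_1+u=\psi(\varphi_1)$ with probability $1-o(1)$. This contradiction completes the proof of Theorem 4.

\head{Remark 4} The lower bounds persist for designs over $\ell$ channel uses, for each fixed $\ell$. Replace $\cX$, $c$ and each bit $b_k$ by $\cX^\ell$, $\ell c$ and $\ell$ bits. Only \eqref{erase} needs a change. Its last term becomes $H(\tilde x_1|A,\eta)$. This is at most $(1-2^{-\ell})H(x_1|A)$, and it is near $\ell c$ only if $x_1$ is nearly uniform given $A$. So \eqref{seen} follows as before.

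\head{Proof of Theorem 2} The upper bounds are \eqref{upper}. Theorem 4(a), with constant primary inputs, gives $r^*(3,J)\ge2$. Theorem 4(b) gives $r^*(3,2)\ge3$. Theorem 4(d), with a constant cognitive input, gives $r^*(3,3)\ge3N$ for every $N$. For $K\ge4$, add constant primary inputs and constant further outputs to Channel B. The proof of Theorem 4(c) is unchanged and gives $r^*(K,J)\ge2N$ for every $N$. This completes the proof of Theorem 2.

\end{document}
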